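# Slowly Varying Coarse Scales Remove the Time-Varying Rotation in a Wavelet Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models with time-varying loadings are usually identified only up to a matrix that changes with time. We show that this indeterminacy vanishes asymptotically in a wavelet factor model. The same serially independent factors must be pervasive at all scales and frequencies, with variance of order $2^{-j}$ at scale $j$, and the relative speed of the loadings must decrease geometrically with $j$. For Gaussian data and any Hölder continuous, compactly supported orthonormal wavelet, we estimate the loadings, the factors and their time-varying covariance up to one constant matrix. The estimators are consistent however the dimension $N$ and the length $T$ tend to infinity.

With at least two factors, a Lipschitz wavelet and $T$ above a power of $N$, we find the minimax rates. Take the decay of speed implied by the smoothness condition of Nason et al. (2000), and idiosyncratic memory $d\in[0,1/2)$. The rate for the loadings is then $\log N/N$ if $d=0$ and $N^{-1/(1+4d)}$ otherwise. The factors can be recovered at the rate $N^{-1/2}$ if and only if $d\le 1/4$.

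## 1 Introduction

Approximate factor models summarize a large panel of time series by a few latent ones (Chamberlain & Rothschild, 1983; Forni, Hallin, Lippi, & Reichlin, 2000; Bai, 2003). Over long spans the loadings cannot be expected to stay constant, and letting them move has a cost. The product $\Lambda(t)F_t$ is unchanged when the loadings are multiplied by an invertible $R(t)$ and the factors by its inverse. Nonparametric estimators therefore converge only up to a time-varying matrix (Motta, Hafner, & von Sachs, 2011; Su & Wang, 2017; Barigozzi, Hallin, Soccorsi, & von Sachs, 2021). An estimated factor need not mean the same thing at two dates, and a change in its volatility cannot be told from a change in its loadings.

Known remedies restrict how the loadings move. Mikkelsen, Hillebrand, and Urga (2019) let them fluctuate around a constant mean. Cheung (2024) imposes identification restrictions. Koo, Wong, and Zhong (2023) attribute to the factors the part of a break that lies in the span of the earlier loadings.

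Lafontaine (2022) proposed a factor model for the amplitudes of a locally stationary wavelet process. Its distinctive feature is that one vector of factors drives every scale, through loadings that depend on scale and time. His results involve a rotation that depends on both, and he points to this as an obstacle to estimating the factors and to forecasting with them.

In this paper we show that sharing the factors across scales removes the obstacle. In locally stationary wavelet theory coarse scales evolve more slowly than fine ones. A time-varying rotation of the factors would move the loadings of all scales at the same relative speed, so it is nearly ruled out. Making use of this is delicate, because the slow scales carry a vanishing share of the variance and the amplitudes are not observed. The orientation of the factors has to be passed from scale to scale along a chain whose length tends to infinity. We prove that, for Hölder continuous compactly supported wavelets, the errors along this chain add up and are not amplified.

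Suppose that the factors are pervasive in the sense of section 3, that the normalized loadings at scale $j$ have Lipschitz constant $L2^{-\beta j}$ with $0<\beta\le1$, and that the errors have memory at most $d$. Crossing scale $j$ costs $4^{dj}/N$, and stopping at scale $n$ leaves a drift $L2^{-\beta n}$. The best compromise, capped at one, is of order

$$
\Delta(N)=\begin{cases}\min\{1,\ \log(NL)/N\}, & d=0,\\[2pt] \min\{1,\ (L^{2d}N^{-\beta})^{1/(\beta+2d)}\}, & 0<d<1/2.\end{cases}\tag{1.1}
$$

Our main result is that, up to one constant matrix, the minimax rate is $\Delta(N)$ for the loadings and $N^{-1/2}+\Delta(N)$ for the factors. It holds for Gaussian data, at least two factors, wavelet regularity above $2d$, and $T$ polynomially large in $N$ and $L$. The lower bound comes from two models that generate exactly the same law. The fine-scale loadings may turn in any direction, including within their own span.

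Several ideas have precedents. Anchoring shocks at low frequencies recalls Blanchard and Quah (1989), whose method Faust and Leeper (1997) showed to be fragile. Recovering loadings from three off-diagonal blocks goes back to Anderson and Rubin (1956). Waldspurger (2017) propagates phases from coarse to fine scales in phase retrieval. Cross-scale spectra were studied by Koch (2015) and by Wu, Knight, and Ombao (2023); the latter work with Haar wavelets and a bounded gap between interacting scales. Here all scales interact, and we need an inversion that is uniform in the scale and in $N$. Wen and Hurvich (2026) treat long memory in a dynamic factor model, with constant loadings.

Section 2 recalls the wavelet framework and section 3 states the model. Section 4 defines the estimators, section 5 gives the results and section 6 concludes. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A'$, $A^*$, $A^+$ for the transpose, adjoint and pseudo-inverse. $\mathcal M(\kappa)$ denotes the real matrices with $K$ columns whose $K$ singular values lie in $[1/\kappa,\kappa]$. For a sequence $x$, put $\check x(\omega)=\sum_t x_te^{-i\omega t}$, and let $|x|_I$ be the root mean square of $\|x_t\|$ over $t\in I$. The norm $\|\cdot\|_{L^r}$ refers to random variables. The constants $c,C,N_0,T_0$ depend only on the wavelet and on $K,\kappa,\beta,d$, never on $N$, $T$ or $L$.

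## 2 Multivariate Locally Stationary Wavelet Process

Let $T=2^J$. Scales are numbered from $j=1$, the finest, to $j=J$.

**Assumption W.** The real functions $\phi,\psi$ are the scaling function and wavelet of an orthonormal multiresolution analysis, supported in $[0,D]$. The low-pass filter $m_0$ is a polynomial of odd degree $D$ with $m_0(0)\ne0$ and $m_0(1)=1$. The high-pass filter is $m_1(w)=-w^Dm_0(-1/w)$. The wavelet is Hölder continuous with exponent $\alpha\in(0,1]$.

All Daubechies wavelets except Haar's qualify, and $\alpha=1$ for the extremal phase wavelets with at least three vanishing moments (Daubechies, 1992). Orthonormality implies

$$m_0(w)m_0(1/w)+m_0(-w)m_0(-1/w)=1.\tag{2.1}$$

Define polynomials $h_j(w)=\sum_uh_{j,u}w^u$ by

$$h_1=m_1,\qquad h_{j+1}(w)=m_0(w)h_j(w^2).\tag{2.2}$$

The discrete non-decimated wavelets are $\psi_{j,k}(t)=2^{j/2}h_{j,t-k}$. We also need the cross-correlations

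$$H_{pq}(\tau)=\sum_uh_{p,u+\tau}h_{q,u}.\tag{2.3}$$

A multivariate locally stationary wavelet process (Nason, von Sachs, & Kroisandt, 2000; Park, Eckley, & Ombao, 2014) has the form $\sum_{j,k}W_j(k/T)\xi_{j,k}\psi_{j,k}(t)$. The increments $\xi_{j,k}$ are orthonormal, and the entries of $W_j$ have Lipschitz constants $L_j$ with

$$\sum_j2^jL_j<\infty.\tag{2.4}$$

*Remark.* Lafontaine (2022) writes the amplitudes as $\Lambda_j(k/T)F_k+\varepsilon_{j,k}$ and keeps them uncorrelated across scales, a restriction that he suggests should be lifted. We have to lift it. It forces $\Lambda_j\operatorname{Var}(F_k)\Lambda_l'=-\mathbb E[\varepsilon_{j,k}\varepsilon_{l,k}']$ for $j\ne l$. If the factors are pervasive at both scales, the left side has norm of order $N$, while weak cross-sectional dependence keeps the right side bounded.

## 3 Wavelet Factor Model

We observe the $N$-dimensional vectors

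$$X_t=\chi_t+E_t,\qquad \chi_t=\sum_{j=1}^J\sum_{k=0}^{T-1}\Lambda_j(k/T)F_k\,\psi_{j,k}(t),\qquad 0\le t<T.\tag{3.1}$$

Here $F_k\in\mathbb R^K$, and $E_t$ collects the idiosyncratic contributions of all scales. The loadings are deterministic. We write

$$\Lambda_j(z)=\sqrt{N2^{-j}}\,A_j(z),\qquad z\in[0,1),$$

so that $\chi_t=\sqrt N\sum_{j,k}A_j(k/T)F_kh_{j,t-k}$.

### 3.1 Assumptions

Fix $K\ge1$, $\kappa\ge2$, $\beta\in(0,1]$ and $d\in[0,1/2)$. The number $L\ge1$ may depend on $N$ and $T$.

#### 3.1.1 Assumptions F - Factors

**F1.** The $F_k\sim\mathcal N(0,\Sigma_F(k/T))$ are independent.

**F2.** The map $z\mapsto\Sigma_F(z)^{1/2}$ takes values in $\mathcal M(\kappa)$ and is $L$-Lipschitz.

#### 3.1.2 Assumptions L - Factor loadings

**L1.** $A_j(z)\in\mathcal M(\kappa)$ for all $j$ and $z$.

**L2.** $\|A_j(z)-A_j(z')\|\le L2^{-\beta j}|z-z'|$.

**L3.** The smallest singular value of $\sum_{j\le J}A_j(z)\check h_j(\omega)$ is at least $1/\kappa$ for all $z$ and $\kappa/T\le|\omega|\le\pi$.

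#### 3.1.3 Assumptions E - Idiosyncratic errors

**E1.** $(E_t)$ is a centered Gaussian process independent of $(F_k)$.

**E2.** For all $x_0,\dots,x_{T-1}\in\mathbb R^N$,

$$\operatorname{Var}\Big(\sum_tx_t'E_t\Big)\le\kappa\|x\|_\Omega^2,\qquad \|x\|_\Omega^2:=\frac1{2\pi}\int_{-\pi}^{\pi}\|\check x(\omega)\|^2|\omega|^{-2d}d\omega .$$

We call $\mathcal P$ the class of models satisfying F, L and E.

Under F1, neither higher moments nor serial dependence of the factors can help identification. L1 says that each scale has, up to constants, the size given by the normalization $2^j\Lambda_j'\Lambda_j/N=I_K$ of Lafontaine (2022).

L2 is the identifying assumption. If the entries of the loadings satisfy (2.4) uniformly in the cross-section, then L2 holds with $\beta=1/2$ and bounded $L$.

L3 is the usual pervasiveness condition of dynamic factor models. Its role is to let us recover the factors once the loadings are known. We assume neither orthogonality between the loadings of different scales nor distinct eigenvalues.

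E2 allows cross-sectional dependence, non-stationarity and long memory. For stationary errors it holds when the largest eigenvalue of the spectral density is at most a suitable multiple of $|\omega|^{-2d}$.

## 4 Estimation

The constants of section 3.1 are taken as known. We fit the model on blocks of time, and then align the blocks at a coarse scale.

### 4.1 Cross-scale moments

Consider constant loadings $\mathbf A=(A_1,\dots,A_J)$ and $\Sigma_F=I_K$. The stationary version of $\chi/\sqrt N$ has autocovariance $\sum_{p,q}H_{pq}(\tau)A_pA_q'$. For $\iota=1,2$ define

$$\Phi_{j,\iota}(\mathbf A)=\sum_{\tau\in\mathbb Z}a_{j,\iota}(\tau)\sum_{p,q=1}^JH_{pq}(\tau)A_pA_q',\tag{4.1}$$

with lag windows

$$a_{j,\iota}(\tau)=\frac{2^{j-1}}{r_j}\sum_{s\in\mathbb Z\setminus\{0\}}\lambda_{\iota,s}\Big(1-\frac{|\tau-2^{j-1}s|}{r_j}\Big)_+,\qquad r_j=\lceil\varsigma2^{j-1}\rceil .\tag{4.2}$$

Only finitely many $\lambda_{\iota,s}$ are nonzero. These numbers and $\varsigma\in(0,1/2]$ depend only on $\psi,\kappa,d$. They are chosen in Appendix A so that $\Phi_{j,\iota}(\mathbf A)$ approximately isolates $A_{j+\iota}A_j'$.

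Choose an effective dimension $N_*\in[2,N]$ such that

$$T\ge4L\,(N_*L)^{1/(\beta+2d)}\,(J^2N_*)^{(3-2d)/(1-2d)}.\tag{4.3}$$

The anchor scale is $n=\lceil\log_2(N_*L)/(\beta+2d)\rceil$. By (4.3) there is a power of two $M$ with

$$2^n(J^2N_*)^{2/(1-2d)}\le M\le T/(J^2LN_*).\tag{4.4}$$

Put

$$\epsilon_j=N_*^{-1}\,4^{dj}\,2^{(1/2-d)(j-n)_+},\qquad\mathcal J=\{j\ge1:\epsilon_j\le1\}.$$

Every $j\in\mathcal J$ satisfies $2^j\le M/J^4$. For $T\ge T_0$ it follows that $j\le J-2$ and that $a_{j,\iota}$ is supported in $|\tau|\le M/8$.

Split the sample into blocks $I_b$ of length $M$, for $b=1,\dots,T/M$. Let $Tz_b$ be the first date of $I_b$ and $I_b^\circ$ its middle half. The sample moments are

$$\widehat\Phi_{j,\iota,b}=\frac2{NM}\sum_{t\in I_b^\circ}\sum_\tau a_{j,\iota}(\tau)X_{t+\tau}X_t',\qquad j\in\mathcal J.$$

### 4.2 Loadings and factors

Let $\mathcal A$ be the compact set of $\mathbf A\in\mathcal M(\kappa^2)^J$ for which $\sum_jA_j\check h_j(\omega)$ has smallest singular value at least $\kappa^{-2}$ on $2\pi/M\le|\omega|\le\pi$. On each block, take a measurable minimizer

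$$\widetilde{\mathbf A}_b\in\arg\min_{\mathbf A\in\mathcal A}\ \max_{j\in\mathcal J,\ \iota}\ \epsilon_j^{-1}\big\|\widehat\Phi_{j,\iota,b}-\Phi_{j,\iota}(\mathbf A)\big\|.\tag{4.5}$$

We align the blocks by regressing loadings on loadings, as Koo et al. (2023) do across a break, but at scale $n$ only:

$$P_b=\widetilde A_{n,b}^+\widetilde A_{n,1},\qquad\bar P_b=\widetilde A_{n,1}^+\widetilde A_{n,b}.$$

For $z_b\le z<z_b+M/T$, set

$$\widehat\Lambda_j(z)=\sqrt{N2^{-j}}\,\widetilde A_{j,b}P_b,\qquad\widehat\Sigma_F(z)=\bar P_b\bar P_b'.\tag{4.6}$$

Finally, put $\widetilde B_b(\omega)=\sum_j\widetilde A_{j,b}\check h_j(\omega)$. Let $\mathcal L_b$ be the circular filter on $I_b$ that multiplies the discrete Fourier transform by $\widetilde B_b(\omega)^+$. On that block,

$$\widehat F=N^{-1/2}\,\bar P_b\,\mathcal L_bX.\tag{4.7}$$

*Remark.* We have $\widetilde B_b^+=(\widetilde B_b^*\widetilde B_b)^{-1}\widetilde B_b^*$ at nonzero frequencies. Applying $\widetilde B_b^*$ gives a loading-weighted sum of raw wavelet coefficients, which is the form of the estimator in Lafontaine (2022). The inverse corrects for the overlap of non-decimated wavelets.

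## 5 Asymptotic theory

Put $\gamma=3/4+d/2$, so that $1/2+d<\gamma<1$. The first result is deterministic.

**Theorem 1.** *Under assumption W, the windows (4.2) can be chosen so that the following holds for all $N$ and $J$. Let $\mathbf A,\widetilde{\mathbf A}\in\mathcal M(\kappa^2)^J$. Put*

$$x_j=\min\Big\{1,\ \max_\iota\|\Phi_{j,\iota}(\widetilde{\mathbf A})-\Phi_{j,\iota}(\mathbf A)\|\Big\}\quad(j\le J-2),\qquad x_j=1\quad(j>J-2).$$

*Then there is one orthogonal matrix $R$ such that*

$$\|\widetilde A_r-A_rR\|\le C\sum_{j\ge1}2^{-\gamma(j-r)_+}x_j\qquad\text{for all }r\le J.$$

*Proof.* See Appendix C.1. □

So the autocovariances give all scales a common orientation. The error at scale $r$ is the sum of the errors at finer scales plus a geometric tail, and the constant does not grow with $r$.

*Remark.* Theorem 1 fails for the Haar wavelet. There $\sum_{j\ge1}h_j(w)=1$ and $-h_1(w)+\sum_{j\ge2}h_j(w)=w$, with coefficients converging in $\ell^2$. As $J\to\infty$, the loadings $(1,1,1,\dots)$ and $(-1,1,1,\dots)$ both produce white noise.

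For a $K\times K$ matrix $Q\in\mathcal M(\kappa)$, define the losses

$$\ell_\Lambda(Q)=\frac1{\sqrt N}\sum_{j=1}^J\sup_z\|\widehat\Lambda_j(z)-\Lambda_j(z)Q\|,\qquad\ell_F(Q)=|\widehat F-Q^{-1}F|_{[0,T)},$$

$$\ell_\Sigma(Q)=\sup_z\|\widehat\Sigma_F(z)-Q^{-1}\Sigma_F(z)(Q^{-1})'\|.$$

**Theorem 2.** *Assume W, F, L, E, condition (4.3) and $T\ge T_0$. There is a random $Q\in\mathcal M(\kappa)$, depending on neither scale nor time, such that the estimators (4.6) and (4.7) satisfy*

$$\|\ell_\Lambda(Q)\|_{L^2}+\|\ell_\Sigma(Q)\|_{L^2}\le C\Delta(N_*),\qquad\|\ell_F(Q)\|_{L^2}\le C\big(N^{-1/2}+\Delta(N_*)\big).$$

*Proof.* See Appendix C.2. □

For bounded $L$ we may take $N_*=\min(N,T^c)$. All three estimators are then consistent along every path $N,T\to\infty$, including $N\gg T$. The bound on $\ell_\Sigma$ shows that changes in factor volatility are separated from changes in the loadings.

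Identification itself does not need Gaussianity.

**Corollary.** *Assume W, $T\ge T_0$ and (4.3) with $N_*=N$. Let two models satisfy F, L and E, with Gaussianity dropped and independence weakened to zero correlation. If they give the sample the same covariance matrix, then for some constant invertible $Q$,*

$$N^{-1/2}\sum_j\sup_z\|\Lambda_j^{(1)}(z)-\Lambda_j^{(0)}(z)Q\|\le C\Delta(N).$$

*Proof.* See Appendix C.2. □

The next theorem shows that this much indeterminacy does remain. Fix a nonzero $\vartheta\in C_c^\infty(0,1)$ with $|\vartheta|\le1$ and $|\vartheta'|\le1$. Let $O(\theta)=\exp(\theta\Gamma)$ be the rotation by $\theta$ of the first two coordinates.

**Theorem 3.** *Assume W, $K\ge2$, $2d<\alpha$, $N\ge N_0$ and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on the wavelet. For every sufficiently small constant $c_0>0$, and all $T$ and $L$, the class $\mathcal P$ contains two models with $\Sigma_F=I_K$ under which $X$ has the same law. Their loadings satisfy*

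$$\Lambda_j^{(0)}\ \text{constant},\qquad\Lambda_j^{(1)}(z)=\Lambda_j^{(0)}O(\theta_j\vartheta(z)),\qquad\theta_1=c_0\Delta(N)/2.$$

*The statement also holds for $\beta=0$, with $\Delta(N)$ replaced by $1$.*

*Proof.* See Appendix C.3. □

The case $\beta=0$ shows that the slowing down of coarse scales cannot simply be dropped from L2.

Define the minimax risk

$$\mathcal R_\Lambda=\inf_{\widehat\Lambda}\ \sup_{\mathcal P}\ \Big\|\min_{Q\in\mathcal M(\kappa)}\ell_\Lambda(Q)\Big\|_{L^2},$$

where the infimum is over all estimators. Define $\mathcal R_F$ in the same way.

**Theorem 4.** *Assume W, $K\ge2$, $2d<\alpha$, $\kappa\ge\kappa_0$, $N\ge N_0$, $T\ge T_0$, and (4.3) with $N_*=N$. Then*

$$\mathcal R_\Lambda\asymp\Delta(N),\qquad\mathcal R_F\asymp N^{-1/2}+\Delta(N).$$

*The lower bounds do not require (4.3).*

*Proof.* See Appendix C.4. □

For $\beta=1/2$ and bounded $L$, the case implied by (2.4), Theorem 4 gives the following rates.

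| Idiosyncratic memory | Loadings | Factors |
|---|---|---|
| $d=0$ | $\log N/N$ | $N^{-1/2}$ |
| $0<d\le1/4$ | $N^{-1/(1+4d)}$ | $N^{-1/2}$ |
| $1/4<d<1/2$ | $N^{-1/(1+4d)}$ | $N^{-1/(1+4d)}$ |

The lower bound $N^{-1/2}$ holds even when the loadings are known. Up to $d=1/4$, unknown time variation therefore costs nothing in the rate for the factors. Beyond that point the remaining rotation dominates.

The theorem also says how much movement can be tolerated. Under its conditions with $d=0$, the factors are consistently estimable if and only if $\log L=o(N)$. They are estimable at rate $N^{-1/2}$ if and only if $\log L=O(\sqrt N)$.

## 6 Conclusion

When the same factors are pervasive at all scales and coarse scales move slowly, second moments asymptotically determine the wavelet factor model up to one constant matrix, as in a model with constant loadings. The indeterminacy left at finite $N$ is of order $\Delta(N)$ in the worst case.

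Some questions remain. We do not claim that condition (4.3) is sharp. The estimator uses the constants of the class, and we have not studied the cost of the non-convex program (4.5). Serially dependent factors and variance profiles other than $2^{-j}$ are not covered.

## Appendix A Derivation of the lag windows

Put $\psi^{(p)}(y)=2^{-p}\psi(2^{-p}y)$ for $p\in\mathbb Z$. For $p\ge1$, the refinement equations give $\psi^{(p)}=\sum_uh_{p,u}\phi(\cdot-u)$. Hence

$$H_{pq}(x):=\int\psi^{(p)}(y+x)\psi^{(q)}(y)\,dy$$

extends (2.3) to a continuous function of $x\in\mathbb R$, for all $p,q\in\mathbb Z$. Let $g(x)=\min(x,x^{-\alpha})$.

**Lemma 1.** *Under assumption W:*

(a) *$h_{j,u}$ vanishes outside $[0,D2^j]$, $|h_{j,u}|\le C2^{-j}$, and $\sum_uh_{j,u}=0$.*

(b) *For $0<|\omega|\le\pi$, $|\check h_j(\omega)|\le Cg(2^j|\omega|)$ and $\sum_{j\ge1}|\check h_j(\omega)|^2=1$.*

(c) *$H_{p+i,q+i}(2^ix)=2^{-i}H_{pq}(x)$, and $|H_{pq}(x)|\le C2^{-(p\vee q)-\alpha|p-q|}\,1\{|x|\le D2^{p\vee q}\}$.*

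(d) *$H_{pq}(0)=2^{-p}1\{p=q\}$. If $\tau$ is a nonzero integer and $p\wedge q\le0$, then $H_{pq}(\tau)=0$.*

*Proof.* Part (a) follows from (2.2) and $h_{j,u}=\int\psi^{(j)}(y)\phi(y-u)dy$. It gives $|\check h_j(\omega)|\le C2^j|\omega|$. The same integral gives $\sum_u|h_{j,u}-h_{j,u-s}|\le C(s2^{-j})^\alpha$. For $s=\lfloor\pi/|\omega|\rfloor$ we have $|1-e^{-i\omega s}|\ge1$, so $|\check h_j(\omega)|\le C(2^j|\omega|)^{-\alpha}$.

By (2.1) and (2.2), the partial sums of $\sum_j|\check h_j|^2$ telescope and are at most one. The series has mean $\sum_j2^{-j}=1$ and is continuous away from zero. This proves (b).

In (c), the scaling and the support are immediate. For the bound, integrate the finer wavelet, which has mean zero, against an increment of the coarser one. Part (d) is the orthonormality of the wavelet basis. □

Let $\mathcal V$ be the Banach space of real arrays on $\mathbb Z^2$ with norm

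$$\|v\|_{\mathcal V}=\sum_{p,q}\rho_{pq}|v_{pq}|,\qquad\rho_{pq}=(1+|p-q|)\,2^{\gamma(p\vee q)_+}.$$

Since $\gamma<1$, Lemma 1(c) gives

$$\Big(\sup_{|x|\ge1/2}|H_{pq}(x)|\Big)_{p,q}\in\mathcal V.\tag{A.1}$$

**Lemma 2.** *Assume W and $\sup_{p,q}|c_{pq}|/\rho_{pq}<\infty$. If $\sum_{p,q}c_{pq}H_{pq}(\tau)=0$ for every integer $\tau\ne0$, then $c_{p1}=0$ for all $p\ge2$.*

*Proof.* By Lemma 1(d), only $p,q\ge1$ matter. We use formal series in $w$ and $1/w$; all sums below converge absolutely coefficient by coefficient. The hypothesis says that $S(w)=\sum_{p,q\ge1}c_{pq}h_p(w)h_q(1/w)$ is constant. By (2.2),

$$
\begin{aligned}
S(w)={}&c_{11}m_1(w)m_1(1/w)+m_0(w)m_0(1/w)S_1(w^2)\\
&+m_0(w)m_1(1/w)U(w^2)+m_1(w)m_0(1/w)V(w^{-2}).
\end{aligned}\tag{A.2}
$$

Here $U=\sum_{p\ge1}c_{p+1,1}h_p$ and $V=\sum_{q\ge1}c_{1,q+1}h_q$ are power series, and $S_1$ is defined like $S$ from $c_{p+1,q+1}$.

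*Step 1: $U$ is rational.* Write $m_0(w)m_0(-w)=\mathsf p(w^2)$, where $\mathsf p$ has degree $D$ and $\mathsf p(0)\ne0$. Then $m_0(w)m_1(1/w)=-w^{-D}\mathsf p(w^2)$, so the second line of (A.2) contains only odd powers. By (2.1), the even part of (A.2) reads $S=\frac12c_{11}+\frac12S_1(w^2)$. Thus $S_1$ is constant.

Every term of (A.2) other than the one containing $U$ now has no power above $w^D$. The same must hold for that term. Hence $\mathsf pU$ is a polynomial of degree at most $D$.

*Step 2: $U$ is constant.* The coefficients of $U$ tend to zero, since they are a uniform limit of finitely supported sequences. So the poles of $U$ lie outside the closed unit disc. Put $U_r=\sum_{p\ge1}c_{p+r+1,1}h_p$. Then $U_0=U$ and

$$U_r(w)=c_{r+2,1}m_1(w)+m_0(w)U_{r+1}(w^2),$$

so each $U_r$ is rational. Let $\Pi_r$ be its set of finite poles. By (2.1), $m_0$ cannot vanish at both $w$ and $-w$. Therefore $\Pi_{r+1}=\{w^2:w\in\Pi_r\}$.

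Suppose $\Pi_0$ is not empty. Then $|\Pi_r|$ is positive and non-increasing, hence eventually constant, and the poles move to infinity. For large $r$, neither square root of a point of $\Pi_{r+1}$ is a zero of $m_0$, so $|\Pi_r|=2|\Pi_{r+1}|$. This is a contradiction. Thus $U$ is a polynomial, and by Step 1 it is a constant $u$.

*Step 3: $u=0$.* Lemma 1(d) gives $c_{p+1,1}=2^pu\,h_{p,0}$, where $h_{p,0}=m_1(0)m_0(0)^{p-1}$. If $u\ne0$, the constant coefficient of $U$ yields

$$1=\sum_{p\ge1}2^ph_{p,0}^2=\frac{2m_1(0)^2}{1-2m_0(0)^2}.$$

The squares of the first and last coefficients of $m_0$ then sum to $1/2$. By (2.1), this is the sum of the squares of all its coefficients. It follows that $m_0=(1+w^D)/2$ and $\phi=D^{-1}1_{[0,D]}$. Then $\psi$ is a step function, contrary to W. So $u=0$, and all $c_{p+1,1}$ vanish. □

**Lemma 3.** *Assume W. For every $\eta>0$ there are windows (4.2) and an array $v\ge0$ with $\|v\|_{\mathcal V}\le\eta$ such that, for all $j,p,q\ge1$ and $\iota=1,2$,*

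$$\Big|\sum_\tau a_{j,\iota}(\tau)H_{pq}(\tau)-1\{(p,q)=(j+\iota,j)\}\Big|\le v_{p-j+1,\,q-j+1}.$$

*Proof.* Let $e^\iota\in\mathcal V$ be the unit array at $(1+\iota,1)$. By Lemma 2, every continuous functional that annihilates all $H(s)$, $s\in\mathbb Z\setminus\{0\}$, also annihilates $e^\iota$. By the Hahn–Banach theorem, some finite sum $\sum_{s\ne0}\lambda_{\iota,s}H(s)$ is within $\eta/4$ of $e^\iota$. Define

$$v_{pq}=\sum_{\iota}\sup_{|y|\le\varsigma}\Big|\sum_s\lambda_{\iota,s}H_{pq}(s+y)-e^\iota_{pq}\Big|.$$

By continuity, (A.1) and dominated convergence, $\|v\|_{\mathcal V}\le\eta$ for small $\varsigma$. The scaling in Lemma 1(c) gives

$$\sum_\tau a_{j,\iota}(\tau)H_{pq}(\tau)=\sum_{|u|<r_j}\frac1{r_j}\Big(1-\frac{|u|}{r_j}\Big)\sum_s\lambda_{\iota,s}H_{p-j+1,q-j+1}(s+2^{1-j}u).$$

The weights sum to one and $|2^{1-j}u|<\varsigma$, so the claim follows. □

From (4.2) and the formula for the Fejér kernel, we also have

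$$|a_{j,\iota}(\tau)|\le C\,1\{|\tau|\le C2^j\},\qquad|\check a_{j,\iota}(\omega)|\le C2^j(1+2^j|\omega|)^{-2}\quad(|\omega|\le\pi).\tag{A.3}$$

## Appendix B Technical Lemmas

**Lemma 4.** *Let $A_l,\widetilde A_l\in\mathcal M(\kappa^2)$ for $l=1,2,3$, and put $e=\max_{p\ne q}\|\widetilde A_p\widetilde A_q'-A_pA_q'\|$. There is an orthogonal $R$ with $\|\widetilde A_l-A_lR\|\le Ce$ for $l=1,2$, where $C$ depends only on $\kappa$.*

*Proof.* We may assume that $e$ is small, since the claim is trivial otherwise. For each $p$, pick $q\ne p$ and multiply on the right by $(\widetilde A_q')^+$. This gives $\widetilde A_p=A_pG_p+O(e)$ with $G_p$ bounded. Substituting, $G_pG_q'=I+O(e)$ for all $p\ne q$.

In particular $G_3$ has a bounded inverse, and $(G_1-G_2)G_3'=O(e)$. So $G_2=G_1+O(e)$ and $G_1G_1'=I+O(e)$. Take for $R$ the orthogonal polar factor of $G_1$. □

Let $\Omega$ be the $M\times M$ matrix of the form $\|\cdot\|_\Omega^2$ on scalar sequences supported in a block. If $x$ is supported on $m$ consecutive dates, then

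$$\pi^{-1}\sum_t\|x_t\|^2\le\|x\|_\Omega^2\le Cm^{2d}\sum_t\|x_t\|^2.\tag{B.1}$$

For the upper bound, split the integral at $|\omega|=1/m$ and use $\|\check x\|^2\le m\sum_t\|x_t\|^2$ near zero.

If moreover $x_t=e^{i\omega t}$ on these dates, with $0<|\omega|\le\pi$, then

$$\|x\|_\Omega^2\le Cm|\omega|^{-2d}.\tag{B.2}$$

Indeed, Parseval's identity handles the frequencies $|\nu|\ge|\omega|/2$. At the others, $|\check x(\nu)|^2\le Cm/|\omega|$.

Put $\bar A_j(z)=A_j(z)\Sigma_F(z)^{1/2}$ and $\mathbf A_b=(\bar A_j(z_b))_{j\le J}$. For $T\ge T_0$ we have $2\pi/M\ge\kappa/T$, so $\mathbf A_b\in\mathcal A$.

**Lemma 5.** *Under the conditions of Theorem 2, the variable*

$$Z=\max_{b,\ j\in\mathcal J,\ \iota}\epsilon_j^{-1}\|\widehat\Phi_{j,\iota,b}-\Phi_{j,\iota}(\mathbf A_b)\|$$

*satisfies $\|Z\|_{L^4}\le C$.*

*Proof.* By (4.4),

$$\max\big\{J^2LM/T,\ \ 4^{dj}/N,\ \ J^24^{dj}(2^j/M)^{1/2-d}\big\}\le\epsilon_j.\tag{B.3}$$

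Fix $b,j,\iota$ and drop these indices. Let $\mathbf X$ and $\mathbf E$ be the $N\times M$ matrices of data and errors on the block. Then $\widehat\Phi=\mathbf XG\mathbf X'/N$, with $G_{st}=\frac2Ma(s-t)1\{t\in I^\circ\}$.

*Mean of the common part.* This is the average over $t\in I^\circ$ of

$$\sum_{p,q}\sum_\tau\sum_{k=0}^{T-1}a(\tau)h_{p,t+\tau-k}h_{q,t-k}\,\bar A_p(k/T)\bar A_q(k/T)'.$$

Replacing $k/T$ by $z_b$ and summing over all $k\in\mathbb Z$ gives $\Phi(\mathbf A_b)$. By Lemma 1(a) and (A.3), the absolute scalar weights of a pair $(p,q)$ sum to at most $C\min(1,2^{j-(p\vee q)})$.

If $D2^{p\wedge q}\le M/8$, only dates $k$ in the block contribute, and the pair causes an error of at most $CLM/T$. All other pairs together have weight at most $C2^j/M$. The total error is at most $C(J^2LM/T+2^j/M)\le C\epsilon_j$.

*Mean of the idiosyncratic part.* Let $e_\omega=(e^{i\omega t})_{t\in I}$, and let $e_\omega^\circ$ be this vector set to zero outside $I^\circ$. Then

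$$G=\frac1{\pi M}\int_{-\pi}^\pi\check a(\omega)\,e_\omega(e_\omega^\circ)^*\,d\omega.$$

By (B.2) and (A.3),

$$\frac1M\int|\check a(\omega)|\,\|e_\omega\|_\Omega\|e_\omega^\circ\|_\Omega\,d\omega\le C\int|\check a(\omega)||\omega|^{-2d}d\omega\le C4^{dj}.\tag{B.4}$$

Assumption E2 and Cauchy–Schwarz give $|u'\mathbb E[\mathbf EG\mathbf E']v|\le C4^{dj}$ for all unit vectors $u,v$. This part therefore contributes at most $C4^{dj}/N\le C\epsilon_j$.

*Fluctuation.* Let $\widetilde G=\Omega^{1/2}G\Omega^{1/2}$. By (B.4), its nuclear norm is at most $C4^{dj}$. By (B.1) and (A.3), its operator norm is at most $CM^{2d}2^j/M$. Hence

$$\|\widetilde G\|_F\le C4^{dj}(2^j/M)^{1/2-d}.$$

Let $\Theta=\mathbb E[\mathbf X'\mathbf X]$. For a scalar sequence $x$, put $y_{p,k}=\sum_th_{p,t-k}x_t$. Cauchy–Schwarz over the scales and Lemma 1(b) give

$$\mathbb E\Big\|\sum_tx_t\chi_t\Big\|^2=N\sum_k\Big\|\sum_p\bar A_p(k/T)y_{p,k}\Big\|_F^2\le CNJ\sum_tx_t^2.$$

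Together with E2 and (B.1), this shows that $\Theta\preceq CNJ\,\Omega$.

For centered jointly Gaussian vectors $\xi,\zeta$, Isserlis' formula and Cauchy–Schwarz give $\operatorname{Var}(\xi'G\zeta)\le2\operatorname{tr}(G'\operatorname{Var}(\xi)\,G\operatorname{Var}(\zeta))$. Summing over pairs of rows of $\mathbf X$,

$$\mathbb E\|\widehat\Phi-\mathbb E\widehat\Phi\|_F^2\le2N^{-2}\operatorname{tr}(G'\Theta G\Theta)\le CJ^2\|\widetilde G\|_F^2\le C(\epsilon_j/J)^2.$$

A Gaussian polynomial $Y$ of degree two satisfies $\|Y\|_{L^r}\le(r-1)\|Y\|_{L^2}$ for $r\ge2$ (Janson, 1997, Chapter 5). Minkowski's inequality extends this to the Frobenius norm of a matrix of such polynomials. Take $r=J\ge4$. Each variable in the maximum defining $Z$ then has $L^J$ norm at most $C$. There are at most $2JT$ of them, and $(2JT)^{1/J}\le C$. □

## Appendix C Main Theorems

### C.1 Proof of Theorem 1

In this proof the constants depend only on $\kappa$. Take the windows of Lemma 3, with $\eta$ to be fixed. Put

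$$c_{pq}=\widetilde A_p\widetilde A_q'-A_pA_q',\qquad\delta_j=\min_{R'R=I}\ \max_{l\in\{j,j+1\},\ l\le J}\|\widetilde A_l-A_lR\|.$$

Both are set to zero for indices outside $\{1,\dots,J\}$. Let $R_j$ attain the minimum. Comparing $R_j$ and $R_{j+1}$ at scale $j+1$ gives $\|R_{j+1}-R_j\|\le\kappa^2(\delta_j+\delta_{j+1})$. Hence, for $p\le q\le J$,

$$\|\widetilde A_q-A_qR_p\|\le C\sum_{i=p}^q\delta_i,\qquad\|c_{pq}\|=\|c_{qp}\|\le C\sum_{i=p}^q\delta_i.\tag{C.1}$$

Let $y_j=x_j+\sum_{p,q\in\mathbb Z}v_{pq}\|c_{p+j-1,q+j-1}\|$. We claim that

$$\delta_j\le C(y_j+y_{j+1}).\tag{C.2}$$

This is trivial if $x_j=1$ or $x_{j+1}=1$. Otherwise $j+1\le J-2$, and Lemma 3 gives $\|c_{j+1,j}\|\le y_j$, $\|c_{j+2,j}\|\le y_j$ and $\|c_{j+2,j+1}\|\le y_{j+1}$. Lemma 4 then proves (C.2).

Fix $r$. Put $u_j=2^{-\gamma(j-r)_+}$ and $\Sigma=\sum_ju_j\delta_j$, which is finite. Note that $u_j\le2u_{j+1}$, and that $u_j\le2^{\gamma i_+}u_{i+j-1}$ for every integer $i$. By (C.1) and (C.2),

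$$
\begin{aligned}
\Sigma&\le C\sum_{j\ge1}u_jx_j+C\sum_{p,q}v_{pq}\sum_{i=p\wedge q}^{p\vee q}\sum_{j\ge1}u_j\delta_{i+j-1}\\
&\le C\sum_{j\ge1}u_jx_j+C\|v\|_{\mathcal V}\,\Sigma .
\end{aligned}
$$

Choose $\eta$ so that $C\eta\le1/2$. Then $\sum_{i\le r}\delta_i\le\Sigma\le2C\sum_ju_jx_j$. The theorem follows from (C.1) with $R=R_1$. □

### C.2 Proof of Theorem 2 and its corollary

Write $\Delta_*=\Delta(N_*)$ and $\mathcal E_r=\min(1,\sum_{j\le r}\epsilon_j)$. The choice of $n$ gives

$$1/N_*\le C\Delta_*,\qquad\min(1,L2^{-\beta n})\le\mathcal E_n\le C\Delta_*.$$

Since $\epsilon_j\le2^{(1/2+d)j}/N_*$, we also have

$$\sum_r2^{-r/2}\mathcal E_r\le C\sum_r\min(2^{-r/2},\,2^{dr}/N_*)\le C\Delta_*.\tag{C.3}$$

Indeed, the middle sum is $O(\log N_*/N_*)$ if $d=0$ and $O(N_*^{-1/(1+2d)})$ if $d>0$. In the second case we use $\beta/(\beta+2d)\le1/(1+2d)$.

*Local fits.* We have $\mathbf A_b\in\mathcal A$. So (4.5) implies $\|\Phi_{j,\iota}(\widetilde{\mathbf A}_b)-\Phi_{j,\iota}(\mathbf A_b)\|\le2Z\epsilon_j$ for $j\in\mathcal J$. For $j\notin\mathcal J$ we have $x_j\le1<\epsilon_j$. Thus $x_j\le(1+2Z)\epsilon_j$ for all $j$.

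Since $\epsilon_{j+1}/\epsilon_j\le2^{1/2+d}<2^\gamma$, Theorem 1 provides orthogonal matrices $R_b$ such that

$$\|\widetilde A_{r,b}-A_r(z_b)Q_b\|\le C(1+Z)\mathcal E_r,\qquad Q_b=\Sigma_F(z_b)^{1/2}R_b\in\mathcal M(\kappa).\tag{C.4}$$

*Alignment.* Let $Q=Q_1$. By (C.4) with $r=n$ and assumptions L1 and L2,

$$\|\widetilde A_{n,1}Q^{-1}-\widetilde A_{n,b}Q_b^{-1}\|\le C(1+Z)\Delta_*.$$

Multiplying on the left by either pseudo-inverse gives

$$\|P_b-Q_b^{-1}Q\|+\|\bar P_b-Q^{-1}Q_b\|\le C(1+Z)\Delta_*.\tag{C.5}$$

Both $P_b$ and $\bar P_b$ have norm at most $\kappa^4$. Within a block, $A_j$ and $\Sigma_F$ move by at most $CLM/T\le C\Delta_*$. Therefore

$$N^{-1/2}\sup_z\|\widehat\Lambda_j(z)-\Lambda_j(z)Q\|\le C(1+Z)2^{-j/2}(\mathcal E_j+\Delta_*).$$

Summing over $j$, (C.3) and Lemma 5 give the bound for $\ell_\Lambda$. The bound for $\ell_\Sigma$ follows from (C.5) and $Q_bQ_b'=\Sigma_F(z_b)$.

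*Factors.* Fix a block $I=I_b$. Let $\mathsf H_j$ be the matrix of circular convolution by $h_j$ on $I$, and put $\mu_j=\min(2^j,M)$. Then $\|\mathsf H_j\|\le1$. Each row and column of $\mathsf H_j$ has entries at most $C/\mu_j$, supported on a circular arc of at most $C\mu_j$ dates. Write

$$\chi/\sqrt N=\sum_jA_j(z_b)\mathsf H_jF+\varrho.$$

Consider the contribution of scale $j$ to $\varrho_t$. After the first $D2^j$ dates of the block, its $L^2$ norm is at most $C2^{-j/2}LM/T$. There are at most $D\mu_j$ other dates, and at each the second moment is at most $C/\mu_j$. So

$$\big\||\varrho|_I\big\|_{L^2}\le C(LM/T+JM^{-1/2}).$$

The filter $\mathcal L_b$ has norm at most $\kappa^2$. It maps $\sum_j\widetilde A_{j,b}\mathsf H_jx$ to $x$ minus its block mean. With $\bar F$ the block mean of $F$, the error $|N^{-1/2}\mathcal L_bX-Q_b^{-1}F|_I$ is thus at most

$$C\Big(\|\bar F\|+|\varrho|_I+\sum_j\|A_j(z_b)-\widetilde A_{j,b}Q_b^{-1}\|\,|\mathsf H_jF|_I\Big)+N^{-1/2}|\mathcal L_bE|_I.$$

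The first term is $O(M^{-1/2})$ in $L^2$. Since $\||\mathsf H_jF|_I\|_{L^4}\le C\mu_j^{-1/2}$, Hölder's inequality, (C.3), (C.4) and Lemma 5 bound the sum by $C(\Delta_*+JM^{-1/2})$ in $L^2$.

The last term needs care, because $\mathcal L_b$ depends on $E$. From $\widetilde B_b^+=(\widetilde B_b^*\widetilde B_b)^{-1}\widetilde B_b^*$ we get the pathwise bound

$$|\mathcal L_bE|_I\le\frac{\kappa^4}{\sqrt M}\sum_j\|\widetilde A_{j,b}'\mathbf E\mathsf H_j\|_F\le\frac C{\sqrt M}\sum_j\|\mathbf E\mathsf H_j\|.$$

Let $\Xi$ be an $N\times M$ standard Gaussian matrix. By E2, $\sqrt\kappa\,\Xi\Omega^{1/2}$ has the law of $\mathbf E$ plus an independent centered matrix. Chevet's inequality and Gaussian concentration (Vershynin, 2018) give $(\mathbb E\|\Xi Y\|^2)^{1/2}\le C(\sqrt N\|Y\|+\|Y\|_F)$ for any fixed $Y$. Jensen's inequality and (B.1) now yield

$$(\mathbb E\|\mathbf E\mathsf H_j\|^2)^{1/2}\le C\big(\sqrt N\,M^d+\sqrt M\,\mu_j^{d-1/2}\big).$$

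The last term is therefore at most $C(N^{-1/2}+JM^{d-1/2})$ in $L^2$.

By (4.4), both $LM/T$ and $JM^{d-1/2}$ are at most $1/N_*$. So the block error is at most $C(N^{-1/2}+\Delta_*)$ in $L^2$. Finally,

$$\widehat F-Q^{-1}F=\bar P_b\big(N^{-1/2}\mathcal L_bX-Q_b^{-1}F\big)+(\bar P_b-Q^{-1}Q_b)Q_b^{-1}F.$$

Apply (C.5) and Hölder's inequality, and average the squares over the blocks. This proves Theorem 2.

*The corollary.* The Gaussian versions of the two models lie in $\mathcal P$ and give $X$ the same law. By Theorem 2, there is a sample at which $\widehat\Lambda$ has loss at most $C\Delta(N)$ for both, with matrices $Q^{(0)}$ and $Q^{(1)}$. Take $Q=Q^{(0)}(Q^{(1)})^{-1}$ and use the triangle inequality. □

### C.3 Proof of Theorem 3

*Angles.* Write $\Delta=\Delta(N)$ and $\sigma_j=N^{-1}\sum_{1\le i<j}4^{di}$. For every $j\ge1$,

$$\Delta/2\le L2^{-\beta j}+\sigma_j.$$

This is clear if $\beta=0$. Otherwise let $n_0=\frac12\log_2(NL)$ if $d=0$, and $n_0=\log_2(NL)/(\beta+2d)$ if $d>0$. The first term on the right is at least $\Delta/2$ when $j\le n_0+1$, and the second is when $j>n_0+1$.

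Set $\theta_j=c_0(\Delta/2-\sigma_j)_+$ with $c_0\le1$. Then

$$0\le\theta_j\le L2^{-\beta j},\qquad N|\theta_p-\theta_q|\le c_0|p-q|\,4^{d(p\vee q)}.\tag{C.6}$$

*Loadings.* By Lemma 1(b), there is an integer $p_0$ with $\sum_{|p-q|\ge p_0}|\check h_p\check h_q|\le1/4$ at every frequency. For $N\ge K(p_0+1)$, choose $N\times K$ matrices $U_0,\dots,U_{p_0}$ whose columns together are orthonormal. Put

$$A_1^{(0)}=U_0,\qquad A_j^{(0)}=U_{1+(j\bmod p_0)}\quad(j\ge2),\qquad A_j^{(1)}(z)=A_j^{(0)}O(\theta_j\vartheta(z)).$$

Assumptions L1 and L2 hold. In both models, the squared smallest singular value in L3 is at least $\sum_{j\le J}|\check h_j|^2-1/4\ge3/4-C(T|\omega|)^{-2\alpha}$, where $C$ depends only on the wavelet. So L3 holds for $\kappa\ge\kappa_0$.

*Covariances.* For $x$ supported in $[0,T)$, let $\mathcal D(x)$ be the variance of $\sum_tx_t'\chi_t$ under model 0 minus its variance under model 1. With $y_{p,k}=\sum_th_{p,t-k}x_t$,

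$$\mathcal D(x)=N\sum_{p,q\le J}\sum_{k\in\mathbb Z}y_{p,k}'\Upsilon_{pq}(k/T)y_{q,k},$$

where

$$\Upsilon_{pq}(z)=A_p^{(0)}\big[I-O((\theta_p-\theta_q)\vartheta(z))\big](A_q^{(0)})'.$$

The sum may run over $\mathbb Z$ because $\Upsilon_{pq}$ vanishes outside $(0,1)$. The derivatives of $\Upsilon_{pq}$ up to order four are $O(|\theta_p-\theta_q|)$. Hence

$$\Upsilon_{pq}(z)=\int_{\mathbb R}\varpi_{pq}(\nu)e^{i\nu z}d\nu,\qquad\|\varpi_{pq}(\nu)\|\le C|\theta_p-\theta_q|(1+|\nu|)^{-4}.$$

Let $\langle\omega\rangle=\operatorname{dist}(\omega,2\pi\mathbb Z)+1/T$. For $j\le J$, Lemma 1(b) gives $|\check h_j(\omega)|\le Cg(2^j\langle\omega\rangle)$. Replacing $\omega$ by $\omega-\nu/T$ changes $\langle\omega\rangle$ and $g(2^j\langle\omega\rangle)$ by a factor of at most $1+|\nu|$. Parseval's identity gives

$$|\mathcal D(x)|\le C\int_{\mathbb R}(1+|\nu|)^{-3}\int_{-\pi}^\pi\mathcal S(\omega)\,\|\check x(\omega)\|\,\|\check x(\omega-\nu/T)\|\,d\omega\,d\nu,$$

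where $\mathcal S(\omega)=\sum_{p,q}N|\theta_p-\theta_q|\,g(2^p\langle\omega\rangle)\,g(2^q\langle\omega\rangle)$.

Put $s=-\log_2\langle\omega\rangle$ and $f(u)=(1+|u|)4^{du_+}$. By (C.6), $N|\theta_p-\theta_q|\le c_04^{ds}f(p-s)f(q-s)$. Since $2d<\alpha$, we have $\sum_pf(p-s)g(2^{p-s})\le C$. Thus

$$\mathcal S(\omega)\le Cc_0\langle\omega\rangle^{-2d}\le Cc_0(1+|\nu|)^d\langle\omega\rangle^{-d}\langle\omega-\nu/T\rangle^{-d}.$$

Cauchy–Schwarz in $\omega$ yields $|\mathcal D(x)|\le Cc_0\|x\|_\Omega^2\le\frac12\|x\|_\Omega^2$ for small $c_0$.

*Errors.* Let $E^{(0)}$ and $E^{(1)}$ be centered Gaussian, independent of the factors, with covariance forms $\|x\|_\Omega^2$ and $\|x\|_\Omega^2+\mathcal D(x)$. Both forms are positive definite and satisfy E2. The two centered Gaussian samples then have the same covariance, and so the same law. □

### C.4 Proof of Theorem 4

The upper bounds are Theorem 2. For the lower bounds we use the two models of Theorem 3.

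*Loadings.* Fix any value of an estimator. Let $\ell^{(0)},\ell^{(1)}$ be its minimal losses under the two models, attained at $Q^{(0)},Q^{(1)}$. The terms with $j=1$ give

$$\|Q^{(0)}-O(\theta_1\vartheta(z))Q^{(1)}\|\le\sqrt2\,(\ell^{(0)}+\ell^{(1)})\qquad\text{for all }z.$$

Compare $z=0$ with a point where $|\vartheta|$ is maximal. This gives $\ell^{(0)}+\ell^{(1)}\ge c\theta_1$. The laws of $X$ coincide, so $\mathcal R_\Lambda\ge c\Delta(N)$.

*Factors, first bound.* Under model 0, $X=\sqrt N\mathcal BF+E^{(0)}$ for a linear map with $\|\mathcal B\|\le\sup_\omega\sum_j|\check h_j(\omega)|\le C$. By (B.1), the covariance of $E^{(0)}$ is at least $I/\pi$. So the conditional covariance of $F$ given $X$ is at least $(1+CN)^{-1}I$.

Given $X$, the sequences $Q\widehat F$ lie in a fixed subspace of $\mathbb R^{KT}$ of dimension at most $K^2$. Hence

$$\mathcal R_F^2\ge\frac{KT-K^2}{\kappa^2T(1+CN)}\ge\frac cN.\tag{C.7}$$

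*Factors, second bound.* Couple the two models so that they share $X$, and call the factors $F^{(0)}$ and $F^{(1)}$. Write $|\cdot|=|\cdot|_{[0,T)}$, and let $\vartheta$ act on a sequence through $\vartheta(k/T)$.

For any estimator, let $\ell^{(0)},\ell^{(1)}$ now be its minimal factor losses, attained at $Q^{(0)},Q^{(1)}$. With $Q=Q^{(0)}(Q^{(1)})^{-1}$,

$$|F^{(0)}-QF^{(1)}|\le\kappa(\ell^{(0)}+\ell^{(1)}).$$

The matrix $U_0$ is orthogonal to the loadings of every scale $j\ge2$. Computing $U_0'X/\sqrt N$ in both models therefore gives

$$h_1*\big(O(\theta_1\vartheta)F^{(1)}-F^{(0)}\big)=N^{-1/2}U_0'(E^{(0)}-E^{(1)}),$$

where sequences are zero before date $0$. By E2 and (B.1), the root mean square of the right side is $O(N^{-1/2})$ in $L^2$.

Convolution by $h_1$ is a contraction, and $\|O(\theta)-I-\theta\Gamma\|\le\theta^2$. It follows that

$$\theta_1\|W_T\|_{L^2}\le\theta_1^2\sqrt K+\kappa\|\ell^{(0)}+\ell^{(1)}\|_{L^2}+CN^{-1/2},\tag{C.8}$$

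where

$$W_T=\inf_{Y\in\mathbb R^{K\times K}}\big|h_1*\big((\vartheta\Gamma-Y)F^{(1)}\big)\big|.$$

The square of the quantity being minimized is a quadratic polynomial in $Y$. Its coefficients are averages of $D$-dependent variables with bounded variances. They converge in probability to the coefficients of

$$\frac12\int_0^1\|\vartheta(z)\Gamma-Y\|_F^2\,dz.$$

This limit is strictly convex, and its minimum is positive because $\vartheta$ is not constant. Thus $\|W_T\|_{L^2}\ge c_1>0$ for $T\ge T_0$, where $c_1$ does not depend on $c_0$.

Choose $c_0$ so that $\theta_1\sqrt K\le c_1/2$. Then (C.8) gives $\Delta(N)\le C(\mathcal R_F+N^{-1/2})$. Together with (C.7), this proves $\mathcal R_F\ge c\,(N^{-1/2}+\Delta(N))$. □
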